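# Sampling Shrinkage Inverse-Wishart posteriors in high dimension: an entropic barrier and a polynomial-time algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samplers are available for the Shrinkage Inverse-Wishart ($\mathcal{SIW}$) distribution: the Gibbs sampler of Berger, Sun and Song, and the sampling importance resampling (SIR) method of Jiang. We study them on $\mathcal{SIW}$ posteriors in the spiked covariance model, with sample size proportional to the dimension $K$, and prove that both fail. SIR needs $\exp(cK^{3/2})$ proposals, with or without clipping. The Gibbs sampler has mixing time at least $\exp(c\sqrt K)$ as soon as one spike is detectable. We then give an algorithm that runs in polynomial time and converges to the posterior in total variation. It draws the spikes by SIR from a new proposal, and the other eigenpairs by a truncated Gibbs sampler. These results rest on a description of the posterior: it has exactly one outlying eigenvalue per detectable spike, and the remaining eigenvalues have a spread of order $K^{-1/4}$.

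## 1 Introduction

The Inverse-Wishart prior pushes the eigenvalues of a covariance matrix apart, and the effect grows with the dimension. Berger et al. (2020) removed this repulsion while keeping conjugacy.

**Definition 1.1.** For $\nu>1$ and a positive definite $K\times K$ matrix $\Psi$, the law $\mathcal{SIW}(\nu,\Psi,1)$ has density proportional to
$$|\Sigma|^{-\nu}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}\Psi)\}\prod_{i<j}|\lambda_i-\lambda_j|^{-1},$$
where $\lambda_1,\dots,\lambda_K$ are the eigenvalues of the positive definite matrix $\Sigma$.

Berger et al. sample this law by alternating inverse-gamma draws of the eigenvalues with plane rotations of the eigenvector matrix. Jiang (2025) pointed out that this chain has no convergence analysis. She or he who needs guarantees can turn to the SIR method of that paper, which uses uniform eigenvectors and has limit theorems for fixed $K$. It was later applied to posterior inference (Jiang et al., 2026).

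Shrinkage matters most when $K$ is comparable to the sample size $n$. The posterior degree of freedom is then of order $K$, and limit theorems for fixed $K$ do not indicate the cost of a sample. We ask whether the posterior can be sampled in polynomial time in this regime, and whether either method does so. For the spiked model of Johnstone (2001), we prove that it can, and that neither does.

To our knowledge, these are the first mixing-time bounds for $\mathcal{SIW}$ posteriors. The closest analysis of the posterior itself is by Kim et al. (2025), who treat a generalized prior with $n/K\to0$ and diverging spikes. Yekutieli et al. (2026) use a similar Gibbs scheme for another orthogonally invariant prior, and give an exact sampler for a single-spike model. The principle that a slow chain may be fast within one phase appears in Gheissari and Sinclair (2022) and, for spiked matrices, in Gheissari et al. (2026). There the phases are related by a symmetry. Here the barrier is created by the entropy of the unknown eigenvalues, and it separates the correct number of spikes from a wrong one.

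**Organization of the paper.** Section 2.1 describes the posterior, Section 2.2 gives the lower bounds, and Section 2.3 presents the algorithm. Section 3 concludes. All proofs are in the appendices.

## 2 Methods

Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma_0)$ vectors in $\mathbb R^K$, with $y:=K/n\to y_\infty\in(0,\infty)$. The eigenvalues of $\Sigma_0/\sigma^2$ are $\theta_1,\dots,\theta_r,1,\dots,1$, where
$$\theta_1>\dots>\theta_r>1+\sqrt{y_\infty}.$$
The quantities $\sigma^2$, $r\ge0$ and $\theta=(\theta_j)$ are fixed and unknown. Let $S=n^{-1}\sum X_iX_i^\top$ have eigenvalues $\psi_1\ge\dots\ge\psi_K$.

The prior is $\mathcal{SIW}(\nu,c_0I_K,1)$, with fixed $\nu>1$ and $c_0>0$. The posterior is $\pi=\mathcal{SIW}(\nu+n/2,\,c_0I_K+nS,\,1)$. For $\lambda\in(0,\infty)^k$ and a matrix $U$ with orthonormal columns $u_1,\dots,u_k$, put
$$\ell(\lambda,U)=\prod_{j\le k}\lambda_j^{-n/2}\exp\{\tfrac n2(1-\lambda_j^{-1})\,u_j^\top Su_j\}.$$
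Write $\Sigma=\Gamma\operatorname{diag}(\lambda)\Gamma^\top$ with unordered eigenvalues. Then
$$\pi(d\lambda,d\Gamma)\propto g(\lambda)\,\ell(\lambda,\Gamma)\,d\lambda\,d\Gamma.\tag{2.1}$$
Here $d\Gamma$ is Haar measure, $g$ is the $\mathcal{IG}(\nu-1,c_0/2)$ density, and $g(\lambda)=\prod_i g(\lambda_i)$. Throughout,
$$h=K^{-1/20},\qquad v=\frac{\sqrt{2K}}n,\qquad \beta=\frac1{2v},\qquad \phi(t)=t+\frac{yt}{t-1}.$$
Thus $\beta$ is of order $\sqrt K$. "With high probability" means with probability tending to one over the data.

### 2.1 Shape of the posterior

**Theorem 2.1.** *Let $\lambda_{(1)}\ge\dots\ge\lambda_{(K)}$ be the eigenvalues of $\Sigma/\sigma^2$. There is a constant $C$ such that, for every $A_K\to\infty$, the posterior probability of the following event tends to one in probability:*
$$\max_{j\le r}|\lambda_{(j)}-\theta_j|\le\frac{A_K}{\sqrt K},\qquad \max_{j>r}|\lambda_{(j)}-1|\le h,\qquad \Big|\frac1{Kv}\sum_{j>r}(\lambda_{(j)}-1)^2-1\Big|\le CK^{-1/8}.$$

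The posterior therefore finds the number of spikes, although the prior has no low-rank structure.

The scale $v$ has a heuristic explanation. If the bulk eigenvalues have empirical variance $s$, the log-likelihood loses $n^2s^2/8$, while the log-volume is $(K/2)\log s$. The two balance at $s=v$. Each eigenvalue is then confined by the potential $\beta(\lambda-1)^2$. It must travel a constant distance against this potential before its eigenvector can align with a sample outlier, and this costs order $\sqrt K$.

### 2.2 The existing samplers

**Theorem 2.2.** *Consider any procedure that returns one of $M$ matrices, each having Haar-distributed eigenvectors up to order and signs. For some $c>0$, the law $\hat\pi$ of its output satisfies*
$$\|\hat\pi-\pi\|_{\rm TV}\ge1-Me^{-cK^{3/2}}-o_P(1).$$

This covers Algorithms 2 and 3 of Jiang (2025), for every clipping size, and it holds even when $\Sigma_0=I_K$.

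Call a chain *of Gibbs type* if each step does one of two things, following a schedule independent of the state:

- it updates $\Gamma$ by a kernel that preserves $\pi(d\Gamma\mid\lambda)$;
- it redraws some or all of the $\lambda_i$ from their full conditionals.

This class contains the sampler of Berger et al. with any scan order. It also contains the ideal sampler that draws $\Gamma\mid\lambda$ exactly.

**Theorem 2.3.** *Let $r\ge1$. For every sufficiently small $\varepsilon>0$ there is $c>0$ such that the following holds with high probability. There is an initial law from which every chain of Gibbs type, with probability $1-o(1)$, keeps all eigenvalues of $\Sigma/\sigma^2$ in $[1-\varepsilon,1+\varepsilon]$ for $e^{c\sqrt K}$ steps. Its total variation distance to $\pi$ is $1-o(1)$ throughout this time.*

### 2.3 A polynomial-time algorithm

Theorem 2.1 suggests treating the spikes and the bulk separately. Let $S_U$ be the compression of $S$ to the orthogonal complement of the $k$ columns of $U$. Integrating out the bulk produces approximately the factor $e^{-\beta W(U)}$, where
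$$W(U)=2\operatorname{tr}(U^\top S^2U)-\operatorname{tr}\big((U^\top SU)^2\big)-2(1+y)\operatorname{tr}(U^\top SU)+k.$$
We propose the spike directions from a Gaussian law, in the spirit of the Bingham sampler of Kent et al. (2018). Below, $U_{[j]}$ is the upper left $j\times j$ block of $U$.

**Algorithm 1** (with $M$ proposals and $N_G$ Gibbs steps).

*Preprocessing.*

1. Divide $S$ and $c_0$ by $\hat\sigma^2=\operatorname{tr}S/K$, and work in the eigenbasis of $S$. Let $\hat r$ be the number of $\psi_j$ above $(1+\sqrt y)^2+K^{-1/3}$. For $j\le\hat r$, let $\hat\lambda_j$ be the larger root of $\phi(t)=\psi_j$.

*Sampling the spikes.*

2. Repeat the following $M$ times. For $j\le\hat r$, draw $\lambda_j\sim\mathcal N(\hat\lambda_j,1/K)$, set $t_j=1-1/\lambda_j$, and draw independently
$$U_{kj}\sim\mathcal N\big(0,\{nt_j(\psi_j-\psi_k)\}^{-1}\big),\qquad k>j.$$
Fill in the entries with $k\le j$, column by column, so that $U^\top U=I$ and every $\det U_{[j]}>0$. Assign the weight
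$$w=e^{-\beta W(U)}\prod_{j\le\hat r}\frac{g(\lambda_j)\,e^{K(\lambda_j-\hat\lambda_j)^2/2}}{\lambda_j^{n/2}\,t_j^{(K-j)/2}\det U_{[j]}}\exp\Big\{\frac{nt_j}2\Big(\psi_j+\sum_{k<j}(\psi_k-\psi_j)U_{kj}^2\Big)\Big\}.\tag{2.2}$$
Set $w=0$ if the construction is impossible or some $|\lambda_j-\hat\lambda_j|>K^{-1/4}$.
3. Select one pair $(\lambda,U)$ with probability proportional to $w$. If all weights vanish, return any matrix.

*Sampling the bulk.*

4. Let $N=K-\hat r$. The target is (2.1) in dimension $N$, with $S_U$ in place of $S$ and the eigenvalues restricted to $[1-2h,1+2h]$. Start with $\lambda'$ uniform on this cube and $\Gamma'$ uniform on $SO(N)$.
5. Repeat the following $N_G$ times. With probability $1/2$, redraw all $\lambda_i'$ from their truncated inverse-gamma conditionals. Otherwise choose two rows of $\Gamma'$ uniformly, and rotate them by an angle drawn from its conditional law.
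6. Return $\hat\sigma^2$ times the matrix with eigenpairs $(\lambda,U)$ and, on $U^\perp$, $(\lambda',\Gamma')$.

**Theorem 2.4.** *There is an absolute constant $C_*$ with the following property. If $M\to\infty$, however slowly, and $N_G\ge K^{C_*}$, then the law $\hat\pi$ of the output of Algorithm 1 satisfies $\|\hat\pi-\pi\|_{\rm TV}\to0$ in probability.*

Apart from one eigendecomposition, the algorithm uses polynomially many arithmetic operations and draws from explicit univariate laws.

**Remark.** All four theorems remain true if $\Sigma_0/\sigma^2$ has finitely many further fixed eigenvalues in $(1,1+\sqrt{y_\infty})$. Such spikes leave the law of the sample spectrum contiguous to its law under sphericity (Onatski et al., 2014). Apply this to the $n\times n$ Gram matrix of the $K-r$ remaining coordinates, which is rotation invariant and independent of the first $r$. The conclusions transfer because they depend on the data only through the spectrum of $S$.

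## 3 Conclusion

In the spiked model, the two existing $\mathcal{SIW}$ samplers have superpolynomial cost, while a suitable combination of resampling and Gibbs updates has polynomial cost. The results are asymptotic. We have not optimized $C_*$ or $h$, and we report no simulations. Repeated or exactly critical spikes, and general population spectra, remain open.

## Appendix A. Notation and known results

By scaling, take $\sigma=1$. The dimension $K$ is large, and constants $c,C$ may depend on the fixed parameters. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\overline{\operatorname{tr}}$ for the normalized trace. Let $\mathcal I=[1-h,1+h]$ and $z_i=\lambda_i-1$. The Marchenko–Pastur law is denoted by $\mathrm{MP}_y$.

Fix a large constant $C_0$. For $1\le L\le K^{1/8}$, call a positive semidefinite matrix $S$ of size $N\in[K-L,K]$ **$L$-regular** if
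$$\|S\|\le C_0,\qquad\Big|\operatorname{tr}S^j-N\int\psi^j\,d\mathrm{MP}_y\Big|\le LC_0^j\quad(j\ge1).$$
By interlacing, a compression of codimension $k$ is $(L+k)$-regular. Define
$$T(S)=\operatorname{tr}S^2-2(1+y)\operatorname{tr}S+N(1+y).$$
Then $T(S)=O(L)$ for regular $S$, and $T(S_U)=T(S)-W(U)-ky$.

For $\lambda\in[0,\infty)^k$, let $\mathbb P_\lambda$ be the law of $S=YY^\top$, where $Y=\Lambda^{1/2}Z/\sqrt n$, $\Lambda=\operatorname{diag}(\lambda,1,\dots,1)$, and $Z$ is a standard Gaussian $K\times n$ matrix. Let $e_j$ be the eigenvectors of $S$. We use the following results.

**(F1)** For identity covariance, $K$ times the difference between the Stieltjes transforms of the spectrum and of $\mathrm{MP}_y$ is tight, uniformly on a contour around the support (Bai and Silverstein, 2004, Lemma 1.1). Also $\mathbb P(\|Z\|>\sqrt n+\sqrt K+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). By Cauchy's formula and interlacing, our sample covariance is therefore $L_0$-regular with high probability, where $L_0=(\log K)^{1/3}$.

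**(F2)** Under $\mathbb P_\lambda$, with $\lambda$ fixed, positive and in decreasing order, $\psi_j-\phi(\max\{\lambda_j,1+\sqrt y\})\to0$ almost surely (Baik and Silverstein, 2006).

**(F3)** Under $\mathbb P_\theta$, for distinct $i,j\le r$, both $\sqrt K(\psi_j-\phi(\theta_j))$ and $\sqrt K\,e_j(i)$ are tight, and $e_j(j)^2$ has a positive limit (Johnstone and Yang, 2018, Theorems 1–3).

**(F4)** On the unit sphere of $\mathbb R^N$ or on $SO(N)$, a density $e^V$ with $\nabla^2V\le N/8$ satisfies
$$\operatorname{Var}f\le (C/N)\,\mathbb E|\nabla f|^2,\qquad\log\mathbb Ee^{f-\mathbb Ef}\le (C/N)\|f\|_{\rm Lip}^2.$$
On Euclidean space the same holds without the factor $1/N$ if $\nabla^2V\le-1/2$ (Bakry et al., 2014). We fix a small $\rho>0$ so that (F4) applies to $\ell(\lambda,\cdot)$ whenever $\max|z_i|\le\rho$. Column signs are irrelevant, so $O(N)$ may be replaced by $SO(N)$.

**(F5)** A log-concave law on a convex set of diameter $D$ has Poincaré constant at most $CD^2$ (Kannan et al., 1995).

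Finally, $\mathcal L(\lambda)=\int\ell(\lambda,U)\,dU$ is the likelihood ratio of the spectrum under $\mathbb P_\lambda$ against identity covariance. Let $U_0$ consist of the first $k$ coordinate vectors. For any $F\ge0$ that is invariant under simultaneous rotation of its arguments,
$$\mathbb E_\theta\Big[\mathcal L(\theta)^{-1}\int F(S,U)\,\ell(\lambda,U)\,dU\Big]=\mathbb E_\lambda F(S,U_0).\tag{A.1}$$

## Appendix B. Estimates on the likelihood

In Lemmas B.1–B.3, $S$ is any $L$-regular matrix of size $N$.

**Lemma B.1.** *Let $\lambda$ be a scalar with $|\lambda-1|\le\rho$, and let the unit vector $u$ have density proportional to $\ell(\lambda,u)$. Then $\log\mathcal L(\lambda)=O(L)$ and $\mathbb EW(u)=(\lambda-1)^2+O(L/K)$.*

*Proof.* Put $d=u^\top Su$, $\bar d=\mathbb Ed$ and $s=n(\lambda^{-1}-1)/N$. For symmetric $B$, integration by parts on the sphere gives
$$\overline{\operatorname{tr}}B=\mathbb E\,u^\top B(1+s(S-d))u.$$
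Take $B=f(S)(1+s(S-\bar d))^{-1}$ with $f$ a polynomial. By (F4), $\operatorname{Cov}(d,u^\top Bu)=O(1/K)$. Expanding $B$ in powers of $S$ and using regularity,
$$\mathbb E\,u^\top f(S)u=\int\frac{f(\psi)\,d\mathrm{MP}_y}{1+s_0(\psi-\bar d)}+O(L/K),\qquad s_0=\frac{\lambda^{-1}-1}y.$$
The $R$-transform of $\mathrm{MP}_y$ is $1/(1-yw)$. Hence $d\mathrm{MP}_y/(1+s_0(\psi-\lambda))$ is a probability measure with mean $\lambda$ and second moment $\lambda^2+y\lambda$.

For $f=\psi-\bar d$, the left side is zero. The integral vanishes at $\bar d=\lambda$, and its derivative in $\bar d$ is at most $-1/2$. So $\bar d=\lambda+O(L/K)$. Taking $f=\psi^2$ then gives $\mathbb EW$. Finally, $\partial_\lambda\log\mathcal L=n(\bar d-\lambda)/(2\lambda^2)=O(L)$. ∎

Let $p_j=\sum_iz_i^j$, $q=|p_1|+p_2$, $p_*=\sum_i|z_i|^3$ and $m=60$. For two regular matrices of the same size, put $\delta=\max_{j\le m}|\operatorname{tr}S^j-\operatorname{tr}S'^j|$.

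**Lemma B.2.** *For $z\in[-3h,3h]^N$ we have $\log\mathcal L(\lambda)=P(z)+O(1/K)$, where $P$ is a polynomial of degree at most $m$ of the form*
$$P=\sum_jb_jp_j+\sum_{i\le j}b_{ij}p_ip_j+\sum_{s\ge3}K^{2-s}\sum b_{j_1\dots j_s}p_{j_1}\cdots p_{j_s}.$$
*The $b_j$ are $O(L)$ and the other coefficients are $O(1)$. Moreover,*
$$b_2=\frac{T(S)}{4y^2}+O(1+K-N),$$
*and, up to errors $O(L/K)$,*
$$b_{11}=-\frac1{4y},\qquad b_{22}=-\frac1{8y^2},\qquad b_{1j}=0\quad(j\ge2).$$
*Replacing $S$ by $S'$ changes the $b_j$ by $O(\delta)$, the other coefficients by $O(\delta/K)$, and $b_2-T/(4y^2)$ by $O(L\delta/K)$. In particular,*
$$P=-\frac{p_1^2}{4y}-\frac{p_2^2}{8y^2}+O(Lq+qp_*+q^3/K).\tag{B.1}$$

The proof is a finite-order version of the Schwinger–Dyson method of Collins et al. (2009). The limiting coefficients in Step 2 are known (Guionnet and Maïda, 2005; Zuber, 2008), and we rederive those that we need.

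*Proof. Step 1: expansion.* Let $B$ be symmetric, let $A=\Gamma^\top S\Gamma$, and let $\mathbb E_B$ refer to the density proportional to $\exp(\frac N2\operatorname{tr}BA)$. A *trace polynomial of degree $j$* is a linear combination of products of normalized traces of words, with $j$ letters $B$ and $j$ letters $A$ in each product. Its coefficients are required to be rational in $N$ and bounded as $N\to\infty$.

Let $E_{ab}$, $a<b$, be the elementary antisymmetric matrices, and $\partial_{ab}$ the corresponding derivatives in $\Gamma$. We have
$$\sum E_{ab}XE_{ab}=X^\top-(\operatorname{tr}X)I,\qquad\sum\operatorname{tr}(E_{ab}X)\operatorname{tr}(E_{ab}X')=\operatorname{tr}(X^\top X'-XX').$$
So $\mathcal D=N^{-1}\sum\partial_{ab}^2$ preserves trace polynomials of degree $j$. On these functions, the eigenvalues of $-\mathcal D$ are among the Casimir values $N^{-1}\sum_i\kappa_i(\kappa_i+N-2i)$, for partitions $\kappa$ of size at most $2j$. Each is zero or at least $1/2$.

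Thus for a trace polynomial $f$ we can solve $-\mathcal DQ=f-\mathbb E_0f$ by applying to $f$ a polynomial in $\mathcal D$ with bounded rational coefficients. Integration by parts gives
$$\mathbb E_Bf=\mathbb E_0f+\mathbb E_Bf^+,\qquad f^+=\frac N2\sum\partial_{ab}Q\;\partial_{ab}\overline{\operatorname{tr}}(BA),$$
and $f^+$ is a trace polynomial of degree $j+1$. By the Weingarten formula (Collins and Śniady, 2006), $\mathbb E_0f$ is a polynomial in the normalized moments of $B$ and $S$, with bounded rational coefficients.

Iterate $m$ times from $f=\overline{\operatorname{tr}}(BA)$, bound the last term by Hölder's inequality, and integrate along $tB$. This yields
$$\log\mathbb E_0e^{\frac N2\operatorname{tr}BA}=N^2\sum_{j\le m}F_j+O(N\operatorname{tr}|B|^{m+1}).\tag{B.2}$$
Each $F_j$ is a polynomial in those moments, and its coefficients are within $O(1/N)$ of those of a limit $F_j^\infty$.

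*Step 2: coefficients.* Since $j!\,N^2F_j$ is a cumulant, $F_j$ is symmetric in $B$ and $S$. For $j\ge2$ it depends only on their centered moments $\mu_i$ and $\mu_i'$. Directly,
$$F_1=\tfrac12\overline{\operatorname{tr}}B\;\overline{\operatorname{tr}}S,\qquad F_2=\frac{N^2\mu_2\mu_2'}{4(N-1)(N+2)}.$$

We need $B=-(n/N)\operatorname{diag}(x)$, where $x_i=\lambda_i^{-1}-1$. Take $x$ with one nonzero entry, let $S$ have the quantiles of $\mathrm{MP}_{N/n}$ as eigenvalues, and compare (B.2) with Lemma B.1 as $N\to\infty$. At Marchenko–Pastur moments, the part of $N^2\sum F_j^\infty$ that is linear in the moments of $B$ must be the Taylor polynomial of $-\frac n2\sum\log(1+x_i)$.

By symmetry,
$$F_4^\infty=\alpha\mu_4\mu_4'+\alpha'(\mu_4\mu_2'^2+\mu_2^2\mu_4')+\alpha''\mu_2^2\mu_2'^2.$$
For $\mathrm{MP}_y$ we have $\mu_2'=y$ and $\mu_4'=y^3+2y^2$. The linear part gives $\alpha(y^3+2y^2)+\alpha'y^2=y^3/8$ for all $y$. So $\alpha=1/8$ and $\alpha'=-1/4$.

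To find $\alpha''$, average over $S$ uniform on the sphere of traceless symmetric matrices with $\mu_2'=1$. Then $\mathbb E\mu_4'\to2$, and the conditional variance $s^2\sim N^2\mu_2/2$ of $\frac N2\operatorname{tr}BA$ does not depend on $S$. A linear form of variance $s^2$ on a sphere in dimension $d\sim N^2/2$ has fourth cumulant $-6s^4/(d+2)$. Hence $\alpha''-1/2=-1/8$. At $\mathrm{MP}_y$, the coefficient of $\mu_2^2$ is therefore $-y^3/4-y^2/8$.

*Step 3: change of variables.* Add $\frac n2\sum\log(1+x_i)$ to (B.2) and expand in $z$ to degree $m$. The error is $O(K^2h^{61})=O(1/K)$.

Now replace $F_j$ by $F_j^\infty$, and the moments of $S$ by those of $\mathrm{MP}_{N/n}$. This changes the $b_j$ by $O(L)$ and the other coefficients by $O(L/K)$. With bars denoting averages, the expansion becomes
$$-\frac n2\sum_i\log(1-\bar x\lambda_i)-\frac{nN}2\bar x-\Big(\frac{nN}4+\frac{n^2}8\Big)\mu_2(x)^2+\cdots.$$
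The omitted terms are products of at least two centered moments of $x$, of total degree at least five.

No term here has a single factor $p_j$. The two-factor terms of the first two summands are those of $\frac{nN}4[(\bar x+\bar z)^2-\bar z^2]$, and $\bar x+\bar z=(p_2-p_3+\cdots)/N$. A centered moment of $x$ has no single-factor term $p_1$. This gives the stated values of $b_{11}$, $b_{22}$ and $b_{1j}$.

Before the replacement, the formulas for $F_1$ and $F_2$ give exactly
$$b_2=\frac n2(1-\overline{\operatorname{tr}}S)-\frac n4+\frac{n^2N\mu_2'}{4(N-1)(N+2)}.$$
This yields both claims on $b_2$. The other claims about $S'$ follow from polynomial dependence on the moments. ∎

Define the bulk integral $R(S)=\int_{\mathcal I^N}g(\lambda)\mathcal L(\lambda)\,d\lambda$.

**Lemma B.3.**

*(a)* $\log R(S)\ge N\log(g(1)\sqrt{2\pi v})+K/4+\beta T(S)-C(1+K-N)\sqrt K$.

*(b) Under the law proportional to $g\mathcal L$ on $\mathcal I^N$, with probability at least $1-e^{-K^{3/4}}$,*
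$$|p_1|+|p_2-Kv|\le CK^{3/8},\qquad p_*\le CK^{1/4}.$$

*(c)* $\log R(S)-\log R(S')=\beta\{T(S)-T(S')\}+O(K^{3/8}\delta+1/K)$.

*Proof.* Note that $Kv/(4y^2)=\beta$ and $(Kv)^2/(8y^2)=K/4$.

(a) Apply Jensen's inequality with independent $z_i\sim\mathcal N(0,v)$, conditioned on $|z_i|\le h$. The conditioning has a negligible effect on the entropy and the moments. We have $\mathbb Ep_1=0$, $\mathbb Ep_1^2=O(\sqrt K)$, $\operatorname{Var}p_2=O(1)$, and $\mathbb Ep_j^2=O(1)$ for $j\ge3$. Thus
$$\mathbb EP=\beta T-K/4+O\big((1+K-N)\sqrt K\big).$$
Add the entropy $\frac N2\log(2\pi ev)+o(1)$ and $\mathbb E\log g(\lambda)=N\log g(1)+O(\sqrt K)$.

(b) Let $\Delta^2=p_1^2+(p_2-Kv)^2$. For a large constant $C_1$, the error in (B.1) is $o(\Delta^2)$ when $q\ge C_1\sqrt K$. Otherwise it is $O(L\sqrt K+\sqrt Kp_*)$. Use (a) and complete the square in $p_2$. The density relative to $\mathcal N(0,vI_N)$ is then at most
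$$\exp(-c\Delta^2+C\sqrt Kp_*+CL\sqrt K).$$
For $z\sim\mathcal N(0,v)$, we have $\mathbb E\exp(C\sqrt K|z|^3\mathbf 1_{|z|\le h})=1+O(K^{-1/4})$. So $\exp(c\Delta^2+\sqrt Kp_*)$ has mean at most $e^{CK^{3/4}}$ under the law in (b). Markov's inequality concludes.

(c) On the set in (b), Lemma B.2 shows that the two polynomials differ by $\beta\{T(S)-T(S')\}+O(K^{3/8}\delta)$. This set carries all but a fraction $e^{-K^{3/4}}$ of both integrals. ∎

**Lemma B.4.** *Let the sample covariance be $L_0$-regular. Condition $\pi$ on the eigenpairs indexed by a set $J$ with $|J|\le K^{1/8}/2$. Fix $i\notin J$, and condition also on $\lambda_j\in\mathcal I$ for all $j\notin J\cup\{i\}$. Then the density of $\lambda_i$ on $[1-\rho,1+\rho]$ is proportional to $\exp\{-\beta z_i^2+O(K^{3/8})\}$.*

*Proof.* Replace $S$ by its compression to the complement of the given eigenvectors. The density is proportional to $g(\lambda_i)\int\ell(\lambda_i,u)R(S_u)\,du$. Any two matrices $S_u$ have $\delta=O(1)$. So Lemma B.3(c) gives $R(S_u)\propto e^{-\beta W(u)+O(K^{3/8})}$. By (F4), $\log\mathbb Ee^{-\beta W}=-\beta\mathbb EW+O(1)$. Now apply Lemma B.1. ∎

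The last estimate holds for arbitrary eigenvalues. Put $\tilde z_i=z_i$ if $\lambda_i\le4C_0$, and $\tilde z_i=-1$ otherwise.

**Lemma B.5.** *For every $\lambda\in(0,\infty)^K$,*
$$\log\mathbb E_\lambda\big[e^{-\beta T(S)}\mathbf 1_{\|S\|\le C_0}\big]\le\frac K4-(\beta-C)|\tilde z|^2+C\Big|\sum_i\tilde z_i\Big|+C\sqrt K.$$

*Proof.* A row of $Y$ with $\lambda_i>4C_0$ has squared norm at most $C_0$ with probability at most $e^{-cK}$, independently of the other rows. On $\{\|S\|\le C_0\}$, setting this row to zero changes $T$ by $O(1)$. Since $\beta=o(K)$, it suffices to bound $\mathbb E_\lambda e^{-\beta T}$ for $\lambda\in[0,4C_0]^K$.

For $0\le s\le\beta$, let $\mathbb E^s$ refer to the law of $Z$ tilted by $e^{-sT}$. This law is even. It is strongly log-concave, because $\operatorname{tr}S^2$ is convex in $Z$ and $\beta/n\to0$. So (F4) applies, and a net argument bounds all moments of $\|Y\|$.

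We use Gaussian integration by parts as in Nourdin and Peccati (2009). Put
$$\Lambda'=(1+n^{-1})\Lambda+(n^{-1}\operatorname{tr}\Lambda-2-2y)I,\qquad G=\tfrac14\operatorname{tr}S^2+\tfrac12\operatorname{tr}\Lambda'S.$$
Differentiation gives $(Z\cdot\nabla-\Delta)G=T-\mathbb E^0T$. Hence $\mathbb E^sT=\mathbb E^0T-s\,\mathbb E^s\kappa$, where
$$\kappa=\langle\nabla T,\nabla G\rangle=\frac4n\operatorname{tr}\big[(S-1-y)\Lambda(S+\Lambda')S\big].$$
We have $\mathbb E^s|\nabla T|^2=O(1)$ and $\mathbb E^s|\nabla\kappa|^2=O(K^{-2})$. So $\partial_s\mathbb E^s\kappa=-\operatorname{Cov}^s(T,\kappa)=O(1/K)$. Integrating in $s$,
$$\log\mathbb E^0e^{-\beta T}=-\beta\,\mathbb E^0T+\tfrac12\beta^2\,\mathbb E^0\kappa+O(\sqrt K).$$
Wick's formula gives $\mathbb E^0T=p_2+(p_1^2+|\lambda|^2)/n\ge p_2$. It also shows that $\mathbb E^0\kappa$ is, up to $O(1/K)$, a polynomial in the normalized moments of $\Lambda$. At $\Lambda=I$ this polynomial equals $4y\int\psi(\psi-1-y)^2d\mathrm{MP}_y=4y^2$. Thus $\mathbb E^0\kappa=4y^2+O((q+1)/K)$. Finally, $2y^2\beta^2=K/4$. ∎

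## Appendix C. Proof of Theorem 2.1

For $a>0$ put $\Xi_a=\sum_i\min(z_i^2,1)\mathbf 1_{|z_i|>a}$.

**Step 1: boundedly many eigenvalues leave $\mathcal I$.** Let $\mathcal Z=\int g\mathcal L\,d\lambda$ be the normalizing constant in (2.1), and let $a_K=K\log(g(1)\sqrt{2\pi v})+K/4$. Restrict the first $r$ eigenvalues to within $1/K$ of $\theta$, and the others to $\mathcal I$. With high probability, Lemma B.3(a) gives
$$\mathcal Z\ge K^{-C}\mathcal L(\theta)\min_UR(S_U)\ge\mathcal L(\theta)\exp\{a_K+\beta T(S)-C\sqrt K\}.$$

In the other direction, (A.1) and Lemma B.5 give
$$\mathbb E_\theta\Big[\frac{e^{-\beta T}\mathbf 1_{\|S\|\le C_0}}{\mathcal L(\theta)}\int e^{\beta\Xi_h/2}g\mathcal L\,d\lambda\Big]\le e^{a_K+C\sqrt K}.$$
Indeed, after using $e^{|t|}\le e^t+e^{-t}$, the integral over $\lambda$ factorizes. By Laplace's method, each factor is $g(1)\sqrt{\pi/\beta}\,(1+O(1/\beta))$.

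By Markov's inequality, there is a constant $C_2$ such that $\pi(\Xi_h>C_2)\le e^{-\sqrt K}$ with high probability. On $\{\Xi_h\le C_2\}$, at most $C_2K^{1/10}$ eigenvalues leave $\mathcal I$.

For each $i$, apply Lemma B.4 with $J$ the set of the other indices outside $\mathcal I$, and sum over $J$. Since $\beta h^2\asymp K^{2/5}\gg K^{3/8}$,
$$\pi(\Xi_h\le C_2,\ h<|z_i|\le\rho)\le e^{-\beta h^2/2}.$$
So with posterior probability $1-o_P(1)$, every eigenvalue outside $\mathcal I$ has $|z_i|>\rho$. There are then at most $k$ of them, for a constant $k\ge r$.

**Step 2: these eigenvalues are the spikes.** Fix a small $\eta<\rho$. Let $\mathcal B\subset(0,\infty)^k$ be the set of points at distance at least $\eta$ from every permutation of $(\theta,1,\dots,1)$. By Lemma B.3(c), the posterior mass of
$$\{(\lambda_1,\dots,\lambda_k)\in\mathcal B,\ \text{all other eigenvalues in }\mathcal I\}$$
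is at most $e^{CK^{3/8}}\mathcal M(\mathcal B)/\mathcal M((0,\infty)^k)$, where
$$\mathcal M(\mathcal B)=\mathcal L(\theta)^{-1}\int_{\mathcal B}g(\lambda)\int\ell(\lambda,U)e^{-\beta W(U)}\,dU\,d\lambda.$$

Take $\eta'\ll\eta^2$. For $\lambda\in[0,4C_0]^k$, chi-square tail bounds give $|W(U_0)-|z|^2|\le\eta'$ outside an event of $\mathbb P_\lambda$-probability $e^{-cK}$. Apply (A.1) at $(\theta,1,\dots,1)$, and note that moving $\lambda$ by $1/K$ changes $\ell$ by a bounded factor. With high probability,
$$\mathcal M((0,\infty)^k)\ge K^{-C}e^{-\beta(|\theta-1|^2+\eta')}.$$

Let $E=\{\|S\|\le C_0,\ \max_{j\le r}|\psi_j-\phi(\theta_j)|\le\eta''\}$, with $\eta''$ small. Then $\mathbb P_\lambda(E)\le e^{-cK}$ unless the $r$ largest entries of $\lambda$ are within $\eta'$ of $\theta$. If $\max\lambda_i>4C_0$, this was seen in Lemma B.5. Otherwise it follows from (F2) and Gaussian concentration of $\sqrt{\psi_j}$. The bound is uniform because $\mathbb E_\lambda\sqrt{\psi_j}$ is Lipschitz in $\sqrt\lambda$.

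The remaining points of $\mathcal B$ satisfy $|z|^2\ge|\theta-1|^2+\eta^2-C\eta'$. Hence (A.1) gives
$$\mathbb E_\theta[\mathbf 1_E\mathcal M(\mathcal B)]\le2e^{-\beta(|\theta-1|^2+\eta^2/2)}.$$
The posterior mass above is thus at most $e^{-c\sqrt K}$ with high probability. Take a union bound over the positions of the $k$ indices. With posterior probability $1-o_P(1)$, exactly $r$ eigenvalues leave $\mathcal I$, and they are within $\eta$ of $\theta$.

Conditionally on these $r$ eigenpairs, Lemma B.3(b) gives the third assertion of the theorem.

**Step 3: the scale $K^{-1/2}$.** From now on $U$ has $r$ columns and is written in the eigenbasis of $S$. Let $\chi(U)=(U^\top S^jU)_{j\le m}$. Call a data-dependent function $H$ *admissible* if
$$|H(U)-H(U')|\le C\sqrt K\,|\chi(U)-\chi(U')|+C.$$
Let $\pi_H$ be the law proportional to $\mathbf 1_{|\lambda-\theta|\le\eta}\,g(\lambda)\ell(\lambda,U)e^{H(U)}$.

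Since $\operatorname{tr}S^j-\operatorname{tr}S_U^j$ is a polynomial in $\chi(U)$, Lemma B.3(c) shows that $\log R(S_U)$ is admissible. The next lemma therefore completes the proof.

**Lemma C.1.** *For a suitable deterministic $\chi^\circ$, let $D(\lambda,U)$ be the maximum of*
$$\sqrt K|\lambda-\theta|,\qquad\sqrt K|\chi(U)-\chi^\circ|,\qquad\sqrt K|U_{ij}|\ \ (i\ne j,\ i,j\le r),\qquad|U_{jj}|^{-1}\ \ (j\le r).$$
*If $\eta$ is small, $H$ is admissible and $A_K\to\infty$, then $\pi_H(D>A_K)\to0$ in probability.*

*Proof.* On $\{\|S\|\le C_0\}$, $\chi(U_0)$ is a Lipschitz function of $Y$ for the operator norm. Extend it to a globally Lipschitz function, and let $\chi^\circ$ be its $\mathbb P_\theta$-mean. Subtracting a constant from $H$, we may assume $|H|\le C\sqrt K|\chi-\chi^\circ|+C$.

Under $\mathbb P_\theta$, both $D(\theta,U_0)$ and $\sqrt K(S_{jj}-\theta_j)$ are tight, by (F3) and Gaussian concentration. Fix $\epsilon>0$. Apply (A.1) at $\theta$ and integrate over $|\lambda-\theta|\le K^{-1/2}$. With probability at least $1-\epsilon$, the normalizing constant of $\pi_H$ is at least $c_\epsilon K^{-r/2}\mathcal L(\theta)$.

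The event
$$E=\big\{\|S\|\le C_0,\ \max_{j\le r}|\sqrt{\psi_j}-\mathbb E_\theta\sqrt{\psi_j}|\le C_\epsilon/\sqrt K\big\}$$
also has probability at least $1-\epsilon$. Write $\lambda=\theta+w/\sqrt K$. By (A.1), it remains to show that
$$\int_{|w|\le\eta\sqrt K}\mathbb E_\lambda\big[\mathbf 1_E\mathbf 1_{D>A_K}e^{C\sqrt K|\chi-\chi^\circ|}\big]\,dw\to0.\tag{C.1}$$

We have $\partial\sqrt{\psi_j}/\partial\lambda_i=\sqrt{\psi_j}\,e_j(i)^2/(2\lambda_i)$. By (F3) and the separation of the outliers, the mean of this matrix is within $O(\eta)+o(1)$ of a fixed invertible diagonal matrix. So the vector $(\mathbb E_\lambda\sqrt{\psi_j})_{j\le r}$ is at distance at least $c|w|/\sqrt K$ from its value at $\theta$.

Gaussian concentration now gives $\mathbb P_\lambda(E)\le C_\epsilon' e^{-c|w|^2}$. It also bounds the second moment on $E$ of the exponential in (C.1) by $Ce^{C|w|}$. For fixed $w$, the law of $Y$ under $\mathbb P_\lambda$ is contiguous to its law under $\mathbb P_\theta$, so $\mathbb P_\lambda(D>A_K)\to0$. Cauchy–Schwarz and dominated convergence prove (C.1). ∎

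## Appendix D. Proofs of Theorems 2.2 and 2.3

Let $d_i=\Gamma_i^\top S\Gamma_i$. Given $\Gamma$, the $\lambda_i$ are independent with laws $\mathcal{IG}(\nu-1+n/2,(c_0+nd_i)/2)$.

*Proof of Theorem 2.2.* Under $\pi$ we have $\mathbb E|\lambda-d|^2\le C$. By Theorem 2.1, the event $\{|d-1|\ge cK^{1/4}\}$ therefore has posterior probability $1-o_P(1)$. This event does not depend on the order or the signs of the eigenvectors.

Under Haar measure, $|d-1|$ is $C$-Lipschitz and has bounded mean. By (F4), the event has probability at most $e^{-cK^{3/2}}$. A union bound over the $M$ proposals concludes. ∎

*Proof of Theorem 2.3.* Take $\varepsilon<\min(\rho,\theta_1-1)$ and let $G=\{\Xi_h\le\varepsilon^2\}$. On $G$, all $|z_i|\le\varepsilon$. Thus $\pi(G)=o_P(1)$ by Theorem 2.1. Start the chain from $\pi_G=\pi(\cdot\mid G)$.

We first show that, for any fixed $a\in(0,1)$ and $\varepsilon'>0$,
$$\pi_G(\Xi_{ah}>\varepsilon'^2)\le e^{-\beta\varepsilon'^2/2}.\tag{D.1}$$
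On this event, let $J$ be the set of indices with $|z_i|>ah$. If there are more than $\lfloor K^{1/8}/2\rfloor$ of them, keep only that many of the largest. Then all eigenvalues outside $J$ are in $\mathcal I$, and $\sum_Jz_j^2>\varepsilon'^2$.

For a fixed $J$, apply Lemma B.4 to its indices one after another. The density of $(\lambda_j)_{j\in J}$, jointly with the event that the others lie in $\mathcal I$, is at most
$$\pi(\lambda\in\mathcal I^K)\prod_{j\in J}e^{-\beta z_j^2+CK^{3/8}}\le\pi(G)\,e^{-\beta\varepsilon'^2/2}\,e^{-c|J|K^{2/5}}.$$
Integrating and summing over nonempty $J$ proves (D.1).

Next let $\bar d_i=\mathbb E(d_i\mid\lambda)$, viewed as a function of $x=(\lambda_i^{-1}-1)_i$. Its Jacobian is $-\frac n2\operatorname{Cov}(d\mid\lambda)$, which has bounded operator norm by (F4). The map $x\mapsto\bar d$ commutes with permutations, so $|\bar d_i-\bar d_j|\le C|z_i-z_j|$. Also $\sum_j\bar d_j=\operatorname{tr}S$. On $G\cap\{\Xi_{ah}\le\varepsilon'^2\}$, averaging over $j$ gives
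$$|\bar d_i-1|\le C|z_i|+Cah.$$

Let $z'$ be the result of an eigenvalue update. For small $a$, (F4) and gamma tail bounds give
$$|z_i'|\le C|z_i|+h/2\quad\text{for all }i,$$
except with probability $CKe^{-cKh^2}$. Here $C\ge1$ does not depend on $a$ or $\varepsilon'$.

Choose $a\le1/(2C)$ and $\varepsilon'=\varepsilon/(2C)$. Then $|z_i'|>h$ implies $|z_i|>ah$ and $|z_i'|\le2C|z_i|$. Hence $\Xi_h(z')\le4C^2\Xi_{ah}(z)\le\varepsilon^2$.

So one step from $\pi_G$ leaves $G$ with probability at most $e^{-2c\sqrt K}$, for some $c>0$. Updates of $\Gamma$ never leave $G$. Since every step preserves $\pi$, the law of the chain killed on leaving $G$ stays below $\pi_G$. The probability of leaving within $e^{c\sqrt K}$ steps is therefore at most $e^{-c\sqrt K}$. ∎

## Appendix E. Proof of Theorem 2.4

By (F1) and (F2), with high probability $\hat r=r$ and $\hat\sigma^2=1+O(L_0/K)$. In the original units, the truncation interval $\hat{\mathcal I}$ thus satisfies $\mathcal I\subset\hat{\mathcal I}\subset[1-3h,1+3h]$.

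Condition $\pi$ on the first $r$ eigenvalues being within $\eta$ of $\theta$, and the others lying in $\hat{\mathcal I}$. By Theorem 2.1 and exchangeability, this changes the law of $\Sigma$ by $o_P(1)$. Given the spikes, the bulk then has exactly the target law of step 4. The law of the spikes is within $o_P(1)$ of $\pi_H$, with $H=\log R(S_U)$. It remains to analyze the two stages of the algorithm.

### E.1 The resampling stage

Haar measure is proportional to $\delta(U^\top U-I)\,dU$. The Jacobian of these constraints in the variables $(U_{kj})_{k\le j}$ is block triangular, with determinant proportional to $\prod_j\det U_{[j]}$. For each column, the constraints intersect a line with a sphere, and the two solutions give opposite signs of $\det U_{[j]}$. Fixing these signs does not affect the law of $\Sigma$. Also
$$u_j^\top Su_j=\psi_j+\sum_k(\psi_k-\psi_j)U_{kj}^2.$$
It follows that (2.2) is the importance weight for the density $g\,\ell\,e^{-\beta W}$, computed from $S/\hat\sigma^2$.

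In the original units this target is $\pi_{\tilde H}$, where
$$\tilde H=H_0-\beta W(U;S/\hat\sigma^2),\qquad H_0=\tfrac n2(\hat\sigma^{-2}-1)\operatorname{tr}U^\top SU.$$
Both functions are admissible. By (F3), $\hat\lambda=\theta+O_P(K^{-1/2})$. So by Lemma C.1, the restriction $|\lambda_j-\hat\lambda_j|\le K^{-1/4}$ removes mass $o_P(1)$.

By Lemma B.3(c), $H-\tilde H$ has oscillation $o(1)$ on $\{D\le K^{1/16}\}$. Lemma C.1 then gives $\|\pi_H-\pi_{\tilde H}\|_{\rm TV}=o_P(1)$.

Let $\tau$ be the proposal and $f=d\pi_{\tilde H}/d\tau$. We claim that $f$ is tight under $\pi_{\tilde H}$. We use the standard identity
$$\int\frac{d\mathrm{MP}_y}{\phi(\theta_j)-\psi}=\frac1{\theta_j-1+y}.$$
Under $\tau$, Chebyshev's inequality gives
$$\sum_{k>r}U_{kj}^2=\frac{y\theta_j}{(\theta_j-1)(\theta_j-1+y)}+o_P(1).$$
The limit is below one, because $(\theta_j-1)^2>y_\infty$. For $i\ne j$, the sums $\sum_{k>r}U_{ki}U_{kj}$ are $O_P(K^{-1/2})$, and so are the entries $U_{kj}$ with $j<k\le r$. By induction on the columns, the completion succeeds with probability tending to one. It gives $U_{ij}=O_P(K^{-1/2})$ for $i<j$, and $U_{jj}$ bounded away from zero.

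Consider the set on which all the quantities defining $D$, except the one involving $\chi$, are at most $A$. For large $A$ this set has $\tau$-probability at least $1/2$. On it, $we^{\beta W}$ varies by at most a factor $C_A$. This is because the logarithm of $\lambda_j^{-n/2}t_j^{-K/2}e^{nt_j\psi_j/2}$ has derivative $n(\psi_j-\phi(\lambda_j))/(2\lambda_j^2)$, which vanishes at $\hat\lambda_j$.

Thus $d\pi_{H_0}/d\tau\le C_A'$ on $\{D\le A\}$. The same holds for $d\pi_{\tilde H}/d\pi_{H_0}$, by admissibility and Lemma C.1. Applying that lemma once more proves the claim.

By Jensen's inequality, the law of the resampled pair has density at least $M/(f+M-1)$ with respect to $\pi_{\tilde H}$. Its total variation error is therefore at most $\pi_{\tilde H}(f>\sqrt M)+M^{-1/2}=o_P(1)$.

### E.2 A Poincaré inequality for the bulk

For every $U$, the matrix $S_U$ is $L$-regular with $L=L_0+r$, so the following bounds are uniform in $U$. All exponents of $K$ below are absolute.

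By Lemma B.2, the marginal density of $z$ is within a bounded factor of the density proportional to $e^V$, where $V=P+\log g$. It lives on a cube containing the origin. Let $\mathcal A$ be the convex subset of this cube on which $q\le C_1\sqrt K$, with $C_1$ large.

**Inside $\mathcal A$.** Use subscripts for derivatives of $P$ in the variables $p_j$. Lemma B.2 gives
$$P_2=-\frac{p_2}{4y^2}+O(L+hp_2),\qquad P_j=O(L+p_2)\quad(j\ge3).$$
The matrix $(P_{ij})_{i,j\le2}$ is uniformly negative definite, and all other $P_{ij}$ are bounded. For $j\ge3$, we have $\|\nabla^2p_j\|\le Ch$ and $|\nabla p_j|^2\le Ch^2p_2$. By the chain rule and Young's inequality,
$$\nabla^2V\preceq\Big(CL-\frac{p_2}{4y^2}\Big)I-c\,zz^\top.$$
Hence $V+\frac c8(C'L-p_2)_+^2$ is concave on $\mathcal A$ when $C'$ is large. The added term is $O(L^2)=o(\log K)$. By (F5) and bounded perturbation, the law restricted to $\mathcal A$ has Poincaré constant at most $K$.

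**Outside $\mathcal A$.** We use a Lyapunov argument in the manner of Bakry et al. (2008). The operator $z\cdot\nabla$ multiplies each monomial by its degree. As in (B.1), this gives $-z\cdot\nabla V\ge cq^2-CLq$, and therefore
$$-N-z\cdot\nabla V\ge1-2K\mathbf 1_{\mathcal A}.$$
The field $z$ points outward on the boundary of the cube. The divergence theorem thus yields, for smooth $f$,
$$\mathbb E[(-N-z\cdot\nabla V)f^2]\le2\mathbb E[f\,z\cdot\nabla f]\le\tfrac12\mathbb Ef^2+2K\,\mathbb E|\nabla f|^2.$$
Take $f$ centered on $\mathcal A$. It follows that the marginal law of $z$ has Poincaré constant at most $CK^2$.

**The eigenvectors.** Let $G$ be a smooth function of $\Gamma$. The $z$-gradient of the joint log-density has squared norm $O(K^3)$. So $|\nabla_z\mathbb E(G\mid z)|^2\le CK^3\operatorname{Var}(G\mid z)$. Decompose the variance, and apply (F4) to $\Gamma\mid z$:
$$\operatorname{Var}G\le CK^5\,\mathbb E\operatorname{Var}(G\mid z)\le CK^4\,\mathbb E|\nabla G|^2.\tag{E.1}$$

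### E.3 The spectral gap of the Gibbs stage

Let $\xi=\prod_{a<b}\exp(\vartheta_{ab}E_{ab})$, in a fixed order. The angles are independent, with density proportional to $\cos^2(\pi K^{10}\vartheta/2)$ on $|\vartheta|\le K^{-10}$. Put $\bar G(\Gamma)=\mathbb E_\xi G(\xi\Gamma)$.

The matrices $\xi^{-1}\partial\xi/\partial\vartheta_{ab}$ are within $O(K^{-8})$ of the $E_{ab}$. So every antisymmetric matrix of unit norm is a linear combination of them, with coefficients that are bounded by $K^C$ together with their first derivatives. A derivative of $\bar G$ can thus be written as an average of derivatives in $\vartheta$. Integrating by parts in $\vartheta$ and using Cauchy–Schwarz,
$$|\nabla\bar G(\Gamma)|^2\le K^C\,\mathbb E_\xi\big(G(\xi\Gamma)-G(\Gamma)\big)^2.$$
Since $\operatorname{Var}G\le2\mathbb E(G-\bar G)^2+2\operatorname{Var}\bar G$, inequality (E.1) gives
$$\operatorname{Var}G\le K^C\,\mathbb E\big(G(\xi\Gamma)-G(\Gamma)\big)^2.\tag{E.2}$$

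Now let $F$ be a smooth function of $(z,\Gamma)$, and let $G=\mathbb E(F\mid\Gamma)$. Put $\mathcal E_0=\mathbb E\operatorname{Var}(F\mid\Gamma)$. Let $\mathcal E_{ab}$ be the mean conditional variance of $F$, given $z$ and the orbit of $\Gamma$ under rotations of rows $a$ and $b$. The Dirichlet form of step 5 is
$$\mathcal E=\tfrac12\mathcal E_0+\tfrac12\binom N2^{-1}\sum_{a<b}\mathcal E_{ab}.$$

The joint log-density is $CK^2$-Lipschitz in $\Gamma$. So every partial product in $\xi$ changes the density by at most a factor two. One small rotation of rows $a,b$ therefore changes $F$ by at most $C\mathcal E_{ab}$ in mean square. Telescoping along $\xi$, and comparing $F$ with $G$ at both ends,
$$\mathbb E\big(G(\xi\Gamma)-G(\Gamma)\big)^2\le C\mathcal E_0+CK^2\sum_{a<b}\mathcal E_{ab}.$$
With (E.2), this gives $\operatorname{Var}F=\mathcal E_0+\operatorname{Var}G\le K^C\mathcal E$.

The transition kernel is an average of orthogonal projections, so it is positive semidefinite. Its spectral gap is at least $K^{-C}$. The initial law has density at most $e^{C'K^2}$ with respect to the target. After $K^{C+3}$ steps, the total variation error is therefore $o(1)$, uniformly in $U$. Together with Section E.1, this proves Theorem 2.4. ∎
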